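\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\end{trivlist}}

\newcommand{\GF}{{\sf GF}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{The Depth of Higher-Order Responsibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

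\begin{abstract}
When nobody is counterfactually responsible for a harmful outcome, somebody may still be responsible for this gap, or for the gap that remains after that, and so on. If $n$ agents act once each and see all earlier actions, this regress is known to end within $n$ orders. The paper determines when it ends for every finite scheme that fixes, independently of the play, which moves each accountable agent or group sees and which moves it sets in a single choice. The answer depends on one pattern, called a fork. Without a fork, a formula gives the exact number of orders needed in the worst case, and deciding if the gap of a Boolean constraint ever closes is complete for an explicit level of the polynomial hierarchy. With a fork, exponentially many orders can be needed and the same problem is EXPTIME-complete.
\end{abstract}

\section{Introduction}

Harm is often the joint product of people and machines who each knew only a part of what was going on. A rule for assigning blame has to work in such settings, and whoever applies the rule needs to know when the search for a responsible party can stop.

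\subsubsection*{Higher-Order Responsibility}

The principle of alternative possibilities, discussed by \citet{f69}, ties responsibility to the ability to do otherwise. On its usual reading in artificial intelligence, an agent is {\em counterfactually responsible} for a violation of a deontic constraint if she had a way of acting that was certain to prevent it. Under imperfect information, she must also know which way that is \citep{y19,nt20}. The violations for which nobody is responsible form the {\em responsibility gap} $G_1$. \citet{s24} proposed applying the same test to the gap. An agent who could have kept the outcome out of $G_1$ is {\em second-order responsible}, the outcomes in $G_1$ without such an agent form the gap $G_2$, and so on.

\citet{jn26} studied $n$ agents who act in turn, each seeing all earlier actions. They proved that $G_n$ is empty whenever the constraint is satisfiable and that deciding if $G_d$ is empty is $\Pi_{2d+1}$-complete. They also argued that higher-order responsibility is an attractive alternative to blaming groups.

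Both works assume perfect information. Without it, the gap need not close. Suppose that two factories decide simultaneously whether to dump a pollutant into a river \citep{h16}, and that either dose kills the fish. Neither factory can guarantee that the fish survive. Thus, $G_1$ contains all violations, and so does every later gap. We call the intersection of all gaps the {\em permanent gap}. Two questions arise. How many orders must one examine before the gap stops shrinking? How hard is it to tell whether anything is left?

\subsubsection*{Two Gauges}

Suppose now that factories A and B stand on two streams that feed a lake. The weather sets the water levels $x,y\in\{0,\dots,L\}$ of the streams. Factory A sees only $x$ and factory B sees only $y$. The fish survive if the factory on the shallower stream, or factory A in the case of a tie, runs its filter. Let $u$ and $w$ say that A and B, respectively, run their filters. The deontic constraint is
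$$\gamma=(u\wedge x\le y)\vee(w\wedge y<x).$$
If $x=0$, then A knows that its filter would save the fish, so it is responsible for their death. In no other case does a factory have such a guarantee. Hence, $G_1$ consists of the violations with $x\ge 1$. Next, let $y=0$. By running its filter, B ensures that either the fish survive or $x=0$, in which case A is responsible. Thus, B is second-order responsible, and $G_2$ consists of the violations with $x,y\ge 1$. The argument now repeats with level 1 in place of level 0. The gap closes, but only at order $2L+1$. So, even with two agents who act once each, there is no bound on the number of orders.

\subsubsection*{Three Repairs}

Here are three ways to stop this regress. First, let B read both gauges. Then, B is responsible for each violation with $y<x$, and the gap closes by order two. Second, keep the gauges private, but let $y$ be chosen by an accountable dam operator who sees nothing. She can avoid $G_2$ by choosing $y=0$, so the gap closes by order three. Third, allow A and B to be blamed as a group that pools its readings. The gap then closes at order one.

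Our results show that, after these repairs, the gap stops shrinking by orders two, three, and one for {\em every} constraint. Note that the last two repairs do not change what A or B sees on its own. Thus, incomparable information does not by itself explain the regress.

\subsubsection*{Forks}

We describe all of these settings by {\em schemes}. A scheme has $n$ moves and a set of {\em roles}, the parties that may be blamed. Each role sees some moves and sets some others. A role can be an agent, a group, or an overseer who can override somebody else's move. A move that no role sets belongs to nature or to a machine that is denied moral agency \citep{m04}.

A role {\em commands} a set of moves if it sees or sets each of them and sets at least one. The {\em core} of a set is its largest subset that no role commands. Informally, this is the part of the set that acts as chance even if each move in it is made by somebody. For example, the parity of two simultaneous moves is in nobody's power. A commanded set is {\em critical} if no role that commands it sees a larger core. A {\em fork} is a pair of critical sets whose cores are incomparable under inclusion.

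In the two-gauge example, the critical sets are $\{x,u\}$ and $\{y,w\}$. Their cores are $\{x\}$ and $\{y\}$, so they form a fork. After the three repairs, the cores of the critical sets form the chains $\{x\}\subset\{x,y\}$, then $\varnothing\subset\{x\}$, and finally just $\{x,y\}$.

\subsubsection*{First Result}

The {\em depth} of a scheme is the least order by which the gap stops shrinking, whatever the available actions and the constraint are. In Theorem~\ref{depth theorem}, we show that {\bf a scheme has finite depth if and only if it has no fork, and we give the exact depth of every such scheme}. The depth is a sum with one term for each core of a critical set, and it never exceeds $n(n+1)/2$. On the other hand, every scheme with a fork has constraints of size $O(\ell)$ whose gap closes exactly at order $2^\ell$.

\subsubsection*{Second Result}

In Theorem~\ref{complexity theorem}, we determine, for each fixed scheme, the complexity of deciding if the gap of a Boolean constraint closes at some order. {\bf The problem is EXPTIME-complete if the scheme has a fork. Otherwise, it is complete for $\Sigma_{2m-1}$, $\Sigma_{2m}$, $\Pi_{2m}$, or $\Pi_{2m+1}$, where $m$ is the number of cores of critical sets.} The theorem says which of the four classes applies.

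This problem has a meaning outside the theory of higher orders. By Theorem~\ref{code theorem}, the gap closes exactly when all violations can be attributed using a priority list of duties.

Table~\ref{examples table} gives examples. Its first row is the setting of \citet{jn26}. In the ``ladder'', nature sets $k$ signals and then $k$ officers act in turn. Officer $i$ sees the earlier officers' actions and the first $k+1-i$ signals. This row shows that finite depth can be quadratic in the number of moves.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Scheme & Depth & Complete for\\
\midrule
$n$ agents, each sees all earlier agents & $n$ & $\Sigma_1$\\
$n$ agents, each sees the previous $k\le n-2$ agents & $k+1$ & $\Sigma_2$\\
$k$ rounds of two or more agents who see only earlier rounds & $k$ & $\Sigma_{2k}$\\
ladder with $k\ge 2$ officers & $k(k+1)/2$ & $\Pi_{2k+1}$\\
two gauges & $\infty$ & EXPTIME\\
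two managers, each sees only her two workers, who see nothing & $\infty$ & EXPTIME\\
\bottomrule
\end{tabular}
\caption{Depth, and the complexity of deciding if the gap closes.}\label{examples table}
\end{table}

A role makes a single choice. In Theorem~\ref{recall theorem}, we consider agents with perfect recall who act several times. For them, the fork criterion and the complexity classification are unchanged, and the depth formula holds up to a factor equal to the largest number of times an agent acts.

\subsubsection*{Group Responsibility}

Blaming groups and blaming at higher orders are usually presented as competing remedies for the gap. Schemes allow them to be combined, provided that a group pools its observations and chooses one joint action. The third repair shows that admitting a group can remove a fork. However, small groups may not be enough. Take $q$ factories, each with a private gauge, and admit all nonempty groups of size at most $k$, where $1\le k<q$. The gauges and filters of a group of size $k$ are commanded by that group alone. Thus, they form a critical set, whose core consists of the gauges. Any two such groups give a fork. In this setting, every limit on group size short of the grand coalition leaves the depth infinite.

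\subsubsection*{Gaps and Forks in the Literature}

\citet{s24} bounded the order at which the gap closes in a perfect-information game in terms of the number of its outcomes. For the first-order gap, \citet{jn25} determined the complexity in sequential mechanisms, and \citet{nt25} related gap-freeness, with and without perfect information, to elected dictatorships. \citet{mn26} studied how to make several agents responsible for each harm. Other accounts of responsibility under imperfect information are given by \citet{bfm21} and \citet{mno26}. We are not aware of an earlier analysis of higher-order gaps under imperfect information.

Several ideas below come from other areas. The word ``fork'' is borrowed from \citet{fs05}, whose information forks characterise the architectures with undecidable distributed synthesis. Their condition and problem differ from ours. Another structural criterion for an elimination process to be bounded is the characterisation of database schemes with full reducers by \citet{bfmy83}. The two-gauge example is a variant of familiar puzzles about iterated knowledge \citep{fhmv95}. After complementation, cores are the closed sets of a closure operator, and the cores of critical sets correspond to the essential closed sets in the theory of implication bases of \citet{gd86}. Lemma~\ref{respect lemma} adapts the completeness argument for such bases. Our registers use standard parity secret sharing. The function $\rho$ in Lemma~\ref{lower lemma} serves the same purpose as the ``degree of immorality'' of \citet{jn26}. Lists of duties are decision lists \citep{r87}, and their construction resembles strategy extraction from quantified resolution proofs \citep{bj12}.

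\section{Formal Setting}

The size of a Boolean formula is its number of symbols. Classes $\Sigma_k$ and $\Pi_k$ are the levels of the polynomial hierarchy. Completeness refers to polynomial-time many-one reductions.

\begin{definition}\label{scheme definition}
A scheme consists of a set $N=\{1,\dots,n\}$ of ``moves'' and a nonempty set of ``roles''. A role $r$ is a pair $(P_r,C_r)$ of disjoint subsets of $N$ such that $C_r\neq\varnothing$. We write $F_r=P_r\cup C_r$.
\end{definition}
Role $r$ sees the moves in $P_r$ and sets the moves in $C_r$. Different roles may set the same move, and no temporal order is assumed.

\begin{definition}
A mechanism over a scheme is a pair $(\bv,\gamma)$, where $\bv=\{\bv_i\}_{i\in N}$ is a family of disjoint finite, possibly empty, sets of propositional variables and the ``deontic constraint'' $\gamma$ is a Boolean formula in these variables.
\end{definition}

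A {\em profile} $\bs$ assigns a Boolean value to each variable. Its restriction to $\bv_i$ is the value of move $i$. For any $S\subseteq N$, let $[\bs]_S$ be the set of all profiles that agree with $\bs$ on the moves in $S$. We say that one set {\em misses} another if they are disjoint.

\begin{definition}\label{responsibility definition}
Role $r$ is responsible for a set $X$ of profiles under a profile $\bs\in X$ if there is $\bt\in[\bs]_{P_r}$ such that $[\bt]_{F_r}$ misses $X$. By $\Gamma(X)$ we denote the set of all $\bs\in X$ under which no role is responsible for $X$.
\end{definition}
Here, the restriction of $\bt$ to $C_r$ is the alternative action. It must avoid $X$ for all values of the moves that the role neither sees nor sets.

\begin{definition}
Let $G_0$ be the set of profiles that violate $\gamma$, let $G_{d+1}=\Gamma(G_d)$, and let $G_\infty=\bigcap_d G_d$. The gap closes at order $d$ if $d$ is the least number such that $G_d=\varnothing$.
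\end{definition}
For the roles $(\{1,\dots,i-1\},\{i\})$, where $i\in N$, these are the gaps of \citet{jn26}. There are finitely many profiles, so $G_d=G_\infty$ for all large $d$.

\begin{definition}
The depth of a scheme $\mathcal{S}$ is the least $d$ such that $G_d=G_\infty$ in every mechanism over $\mathcal{S}$, or $\infty$ if there is no such $d$. By $\GF(\mathcal{S})$ we denote the set of mechanisms over $\mathcal{S}$ in which $G_\infty=\varnothing$.
\end{definition}

Call a set $X$ of profiles {\em stable} if $\Gamma(X)=X$.

\begin{lemma}\label{stable lemma}
Operator $\Gamma$ is monotone, and each stable subset of $G_0$ is contained in $G_\infty$.
\end{lemma}
\begin{proof}
Let $\bs\in X\subseteq Y$. A role responsible for $Y$ under $\bs$ is also responsible for $X$ under $\bs$. Hence, $\Gamma(X)\subseteq\Gamma(Y)$. If $X$ is stable and $X\subseteq G_d$, then $X=\Gamma(X)\subseteq G_{d+1}$.
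\end{proof}

The permanent gap can be described without orders. A {\em duty} is a pair $(r,\bt)$ of a role and a profile. It {\em applies} to the profiles in $[\bt]_{P_r}$ and is {\em performed} in the profiles in $[\bt]_{F_r}$. A {\em code} is a finite list of duties such that $\gamma$ holds in each profile whose first applicable duty is performed. Thus, if any duty of a code applies to a violation, then the code singles out a role that failed to do its duty. The next theorem is not used later and is proved in the appendix.

\begin{theorem}\label{code theorem}
No duty of any code applies to a profile in $G_\infty$. There is a code that has an applicable duty for each profile in $G_0\setminus G_\infty$.
\end{theorem}

\subsubsection*{Cores and Forks}

\begin{definition}
Role $r$ commands a set $S\subseteq N$ if $S\subseteq F_r$ and $S\cap C_r\ne\varnothing$. In this case, passing from $S$ to $S\setminus C_r$ is a ``step''. A set is uncommanded if no role commands it.
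\end{definition}

The empty set is uncommanded. A role that commands $S\cup T$ commands $S$ or $T$, so uncommanded sets are closed under union. Hence, each set $S$ has a largest uncommanded subset, denoted by $\core(S)$. Clearly, $S\subseteq T$ implies $\core(S)\subseteq\core(T)$.

\begin{lemma}\label{core lemma}
If $r$ commands $S$, then $\core(S)\subseteq S\setminus C_r$. In particular, $\core(F_r)\subseteq P_r$ for each role $r$.
\end{lemma}
\begin{proof}
We have $\core(S)\subseteq F_r$. If $\core(S)$ intersected $C_r$, then $r$ would command it.
\end{proof}

Thus, steps preserve the core, and each maximal sequence of steps from $S$ ends at $\core(S)$. The {\em height} $h(S)$ is the least number of steps that lead from $S$ to $\core(S)$.

\begin{definition}\label{fork definition}
A set $S\subseteq N$ is critical if at least one role commands it and $\core(F_r)=\core(S)$ for each role $r$ that commands it. A fork is a pair of critical sets neither of whose cores contains the other.
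\end{definition}
Critical sets exist: if $S$ is a maximal commanded set, then $F_r=S$ for each role $r$ that commands it.

\begin{definition}\label{delta definition}
For a scheme without a fork, let $Q_1\subsetneq\dots\subsetneq Q_m$ be the cores of the critical sets. Let $h_j$ be the largest height of a critical set with core $Q_j$, let $S_j$ be a critical set with core $Q_j$ and height $h_j$, and let $\delta=h_1+\dots+h_m$.
\end{definition}

\subsubsection*{Registers}

All our lower bounds use one construction. A {\em register} is a propositional variable $p$ together with a nonempty {\em support} $T_p\subseteq N$. Given finitely many registers and a formula $\psi$ in them, mechanism $M(\psi)$ is defined as follows. Set $\bv_i$ consists of a separate variable $p^i$ for each register $p$ such that $i\in T_p$. Constraint $\gamma$ results from $\psi$ by replacing each register $p$ with the parity of the variables $p^i$, where $i\in T_p$. For a fixed scheme, this increases the size by at most a constant factor.

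A {\em state} is an assignment of Boolean values to the registers. Each profile determines a state through these parities, and each state arises in this way. We identify a set of states with the set of all profiles that determine them.

For a role $r$, register $p$ is {\em visible} if $T_p\subseteq P_r$, {\em controlled} if $r$ commands $T_p$, and {\em hidden} if $T_p\not\subseteq F_r$. Exactly one of these cases holds. A {\em deviation} of $r$ from a state $z$ is a state that agrees with $z$ outside the controlled registers. An {\em answer} to a deviation is a state that agrees with the deviation outside the hidden registers.

\begin{lemma}\label{register lemma}
Role $r$ is responsible for a set $X$ of states under a profile with state $z\in X$ if and only if $r$ has a deviation from $z$ with no answer in $X$.
\end{lemma}
\begin{proof}
Let $\bs$ have state $z$. As $\bt$ ranges over $[\bs]_{P_r}$, the visible registers keep their values. The controlled ones take all combinations of values because each has a variable of its own in a move from $C_r$. As $\bt'$ ranges over $[\bt]_{F_r}$, the visible and controlled registers keep their values. The hidden ones take all combinations of values because each has a variable of its own in a move outside $F_r$. Thus, the states of the profiles in $[\bt]_{F_r}$ are exactly the answers to one deviation, and each deviation corresponds to some $\bt$. It remains to apply Definition~\ref{responsibility definition}.
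\end{proof}
In particular, each gap of $M(\psi)$ is a set of states, and a role that controls no register is never responsible for a set of states. The next lemma explains why critical sets are useful as supports.

\begin{lemma}\label{visibility lemma}
Let $r$ command a critical set with core $Q$. A register whose support is contained in $Q$ is visible to $r$. A register whose support contains an uncommanded set $Q'\not\subseteq Q$ is hidden from $r$.
\end{lemma}
\begin{proof}
By Definition~\ref{fork definition}, $\core(F_r)=Q$. Hence, $Q\subseteq P_r$ by Lemma~\ref{core lemma}. Also, $Q'\not\subseteq F_r$ because each uncommanded subset of $F_r$ is contained in $Q$.
\end{proof}

\section{First Result}

This section determines the depth of every scheme; see Theorem~\ref{depth theorem}. We begin with two lemmas that hold with or without a fork.

\begin{lemma}\label{spread lemma}
If $[\bt]_S$ misses $G_d$, then $[\bt]_{\core(S)}$ misses $G_{d+h(S)}$.
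\end{lemma}
\begin{proof}
It suffices to treat one step, that is, to show that $[\bt]_{S\setminus C_r}$ misses $G_{d+1}$ if $r$ commands $S$. Let $\bs\in[\bt]_{S\setminus C_r}\cap G_d$. Obtain $\bs'$ from $\bs$ by giving the moves in $C_r$ their values in $\bt$. Then, $\bs'\in[\bs]_{P_r}$. Also, $[\bs']_{F_r}\subseteq[\bt]_S$ because $S\subseteq F_r$. Hence, $r$ is responsible for $G_d$ under $\bs$, and $\bs\notin G_{d+1}$.
\end{proof}

Say that a set $X$ of profiles {\em respects} a set $S\subseteq N$ if $[\bt]_{\core(S)}$ misses $X$ whenever $[\bt]_S$ misses $X$.

\begin{lemma}\label{respect lemma}
If $X$ respects all critical sets, then $X$ is stable.
\end{lemma}
\begin{proof}
We first show that $X$ respects every $S\subseteq N$. Suppose otherwise. Among the counterexamples with a core of the largest size, choose a smallest set $S$. Uncommanded sets are trivially respected, so $S$ is commanded but not critical. Thus, $S$ is commanded by a role $r$ such that the set $Q=\core(F_r)$ strictly contains $\core(S)$. By the choice of $S$, set $X$ respects $F_r$.

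Let $S'=S\cap Q$. By Lemma~\ref{core lemma},
$$\core(S)\subseteq S'\subseteq S\setminus C_r\subsetneq S.$$
Hence, $\core(S')=\core(S)$. Again by the choice of $S$, set $X$ respects $S'$.

Suppose that $[\bt]_S$ misses $X$ and consider any $\bs\in[\bt]_{S'}$. Since $\bs$ and $\bt$ agree on $S\cap Q$, some profile $\bt'$ agrees with $\bt$ on $S$ and with $\bs$ on $Q$. The set $[\bt']_{F_r}\subseteq[\bt]_S$ misses $X$. Because $X$ respects $F_r$, so does $[\bt']_Q$, and thus $\bs\notin X$. We have shown that $[\bt]_{S'}$ misses $X$. Because $X$ respects $S'$, so does $[\bt]_{\core(S)}$. Therefore, $X$ respects $S$, which is a contradiction.

Now let a role $r$ be responsible for $X$ under $\bs\in X$. Then, $[\bt]_{F_r}$ misses $X$ for some $\bt\in[\bs]_{P_r}$. Hence, $[\bt]_{\core(F_r)}$ misses $X$. This is impossible because that set contains $\bs$ by Lemma~\ref{core lemma}.
\end{proof}

Without a fork, the permanent gap can be computed in one pass through the cores, from the largest to the smallest. Let $K_{m+1}=G_0$ and, for $j=m,\dots,1$, let
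\begin{align}
V_j&=\bigcup\big\{[\bt]_{Q_j} \;\big|\; [\bt]_S \text{ misses } K_{j+1}\text{ for some critical set $S$ with core } Q_j\big\},\label{V definition}\\
K_j&=K_{j+1}\setminus V_j.\nonumber
\end{align}

\begin{lemma}\label{upper lemma}
In each mechanism over a scheme without a fork, $G_\delta=K_1=G_\infty$.
\end{lemma}
\begin{proof}
If $G_d\subseteq K_{j+1}$, then $V_j$ misses $G_{d+h_j}$ by Lemma~\ref{spread lemma}, and so $G_{d+h_j}\subseteq K_j$. Applying this for $j=m,\dots,1$ gives $G_\infty\subseteq G_\delta\subseteq K_1$. By Lemma~\ref{stable lemma} and Lemma~\ref{respect lemma}, it remains to show that $K_1$ respects each critical set $S$.

Let $\core(S)=Q_j$ and suppose that $[\bt]_S$ misses $K_1$. Let $V=V_1\cup\dots\cup V_j$, so that $K_1=K_{j+1}\setminus V$. Because $Q_1\subseteq\dots\subseteq Q_j$, membership in $V$ depends only on the moves in $Q_j$. If $\bt\notin V$, then $[\bt]_S$ misses $V$ and hence misses $K_{j+1}$. In that case, $\bt\in V_j$ by equation~\eqref{V definition}, which is a contradiction. Thus, $\bt\in V$. Therefore, $[\bt]_{Q_j}\subseteq V$, and this set misses $K_1$.
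\end{proof}

To show that all $\delta$ orders can be needed, we build a mechanism in which the $h_j$ steps from $S_j$ to $Q_j$ cannot start until the steps for the next larger core are finished.

\begin{lemma}\label{lower lemma}
Each scheme without a fork has a mechanism whose gap closes at order $\delta$.
\end{lemma}
\begin{proof}
For $2\le j\le m$, take a register $x_j$ with support $Q_j$. Let $x_1$ and $x_{m+1}$ stand for the constants 1 and 0, respectively. For each $j\le m$ and each move $i\in S_j\setminus Q_j$, take a register $u_{j,i}$ with support $Q_j\cup\{i\}$. Consider mechanism $M(\psi)$, where
$$\psi=\bigvee_{j=1}^m\Big(x_j\wedge\neg x_{j+1}\wedge\bigwedge_{i\in S_j\setminus Q_j}u_{j,i}\Big).$$

\begin{claim}\label{closes claim}
$G_\infty=\varnothing$.
\end{claim}
\begin{proof-of-claim}
We show by backward induction on $j$ that no profile with $x_j=1$ belongs to $G_\infty$. The case $j=m+1$ is vacuous and the case $j=1$ is the claim. Let $j\le m$ and let $x_j=1$ in profile $\bs$. By changing moves in $S_j\setminus Q_j$, obtain a profile $\bt\in[\bs]_{Q_j}$ in which all registers $u_{j,i}$ equal 1. In each profile from $[\bt]_{S_j}$, these registers and $x_j$ equal 1. Such a profile either satisfies the constraint or has $x_{j+1}=1$. Thus, $[\bt]_{S_j}$ misses $G_\infty$ by the induction hypothesis. By Lemma~\ref{spread lemma} for a large $d$, so does the set $[\bt]_{Q_j}$, which contains $\bs$.
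\end{proof-of-claim}

For $Q_j\subseteq O\subseteq S_j$, let $\lambda_j(O)$ be the least number of steps that lead from $S_j$ to a subset of $O$. Note that $\lambda_j(Q_j)=h_j$ and that $\lambda_j(O)=0$ if and only if $O=S_j$.

\begin{claim}\label{lambda claim}
Let $Q_j\subseteq O,O'\subseteq S_j$. If $O'\subseteq F_r$ and $O'\setminus C_r\subseteq O$, then $\lambda_j(O)\le\lambda_j(O')+1$.
\end{claim}
\begin{proof-of-claim}
Some set $T\subseteq O'$ is reached from $S_j$ in $\lambda_j(O')$ steps. If $T$ misses $C_r$, then $T\subseteq O$. Otherwise, $r$ commands $T$ and one more step leads to $T\setminus C_r\subseteq O$.
\end{proof-of-claim}

A state $z$ has {\em level} $j$ if $x_1=\dots=x_j=1$ and $x_{j+1}=\dots=x_{m+1}=0$ in $z$. For such a state, let
$$O(z)=Q_j\cup\{i\in S_j\setminus Q_j\mid u_{j,i}=1\text{ in }z\},\qquad \rho(z)=\lambda_j(O(z))+h_{j+1}+\dots+h_m.$$
Let $Z$ be the set of states $z$ that have some level $j$ and satisfy $O(z)\neq S_j$. Each of them falsifies $\psi$, so $Z\subseteq G_0$.

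\begin{claim}\label{answer claim}
If $z\in Z$ and $\rho(z)\ge 2$, then each deviation from $z$ of each role $r$ has an answer $z'\in Z$ such that $\rho(z')\ge\rho(z)-1$.
\end{claim}
\begin{proof-of-claim}
Let $j$ be the level of $z$. The supports of $x_2,\dots,x_m$ are uncommanded, so the deviation also has level $j$. If $Q_j\not\subseteq F_r$, then $r$ controls no register $u_{j,i}$, and the deviation itself is a suitable answer.

Suppose that $Q_j\subseteq F_r$. Then, $Q_j\subseteq\core(F_r)\subseteq P_r$. Hence, $u_{j,i}$ is visible if $i\in P_r$, controlled if $i\in C_r$, and hidden otherwise. Let $z''$ be the answer that sets the hidden registers $u_{j,i}$ to 0 and changes nothing else. Then,
\begin{equation}\label{inclusions}
O(z'')\subseteq F_r\quad\text{and}\quad O(z'')\setminus C_r\subseteq O(z).
\end{equation}
Thus, $\lambda_j(O(z))\le\lambda_j(O(z''))+1$ by Claim~\ref{lambda claim}. If $O(z'')\ne S_j$, take $z'=z''$.

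Finally, let $O(z'')=S_j$. Then, $\lambda_j(O(z))=1$, and so $j<m$ because $\rho(z)\ge 2$. Since $O(z)\neq S_j$, inclusions~\eqref{inclusions} imply that $r$ commands the critical set $S_j$. By Lemma~\ref{visibility lemma}, register $x_{j+1}$ and all registers $u_{j+1,i}$ are hidden from $r$. Obtain the answer $z'$ from $z''$ by setting $x_{j+1}$ to 1 and all $u_{j+1,i}$ to 0. It has level $j+1$ and $O(z')=Q_{j+1}\ne S_{j+1}$. Therefore, $z'\in Z$ and $\rho(z')=h_{j+1}+\dots+h_m=\rho(z)-1$.
\end{proof-of-claim}

By induction on $d$, each state $z\in Z$ with $\rho(z)>d$ belongs to $G_d$. The base case is $Z\subseteq G_0$, and the step follows from Claim~\ref{answer claim} and Lemma~\ref{register lemma}. The state in which all registers equal 0 belongs to $Z$, has level 1, and has $\rho=\delta$. Hence, $G_{\delta-1}\ne\varnothing$. At the same time, $G_\delta=\varnothing$ by Claim~\ref{closes claim} and Lemma~\ref{upper lemma}.
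\end{proof}

We now turn to schemes with a fork. In them, successive gaps can simulate derivations from a succinctly described set of inference rules.

\begin{definition}\label{rule definition}
A rule system is a Boolean formula $\pi(\bx,\bu,\by)$, where blocks $\bx$ and $\by$ have $\ell\ge 1$ variables each and block $\bu$ has two variables that encode a number from 0 to 3, such that $\pi(x,0,y)$ is true for all $x,y\in\{0,1\}^\ell$. Let $D_0=\varnothing$ and
$$D_{d+1}=\{x\in\{0,1\}^\ell\mid \exists u\,\forall y\,(\pi(x,u,y)\to y\in D_d)\}.$$
\end{definition}
We read $\pi(x,u,y)$ as ``$y$ is a premise of rule $u$ for $x$''. Thus, $D_0\subseteq D_1\subseteq\dots$ are the sets of strings derivable in $0,1,\dots$ rounds. Rule 0 has all strings as premises, so it never derives anything new.

\begin{lemma}\label{simulation lemma}
Fix a scheme with a fork. From any rule system $\pi$, one can construct in polynomial time a mechanism of size $O(|\pi|+\ell)$ such that, for each $d$, $G_d=\varnothing$ if and only if $D_d=\{0,1\}^\ell$.
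\end{lemma}
\begin{proof}
Let $S$ and $S'$ be critical sets with incomparable, and thus nonempty, cores $Q$ and $Q'$. Take blocks $\bx$ and $\by$ of $\ell$ registers with supports $Q$ and $Q'$, respectively. Take blocks $\bu$ and $\bw$ of two registers with supports $S$ and $S'$, respectively. Consider mechanism $M(\psi)$, where
$$\psi=\neg\big(\pi(\bx,\bu,\by)\wedge\pi(\by,\bw,\bx)\big).$$
By Lemma~\ref{visibility lemma}, for a role that commands $S$, block $\bx$ is visible, $\bu$ is controlled, and $\by,\bw$ are hidden. The symmetric statement holds for a role that commands $S'$. Roles of both kinds exist, and other roles control nothing. We prove by induction on $d$ that
\begin{equation}\label{gap equation}
G_d=\{(x,u,y,w)\mid \pi(x,u,y),\ \pi(y,w,x),\ x\notin D_d,\ y\notin D_d\}.
\end{equation}
This is true for $d=0$. Assume it for $d$ and let $(x,u,y,w)\in G_d$. By Lemma~\ref{register lemma}, a role that commands $S$ is responsible for $G_d$ if and only if there is $u'$ such that no state $(x,u',y',w')$ belongs to $G_d$. Recall that $x\notin D_d$ and that $\pi(y',0,x)$ is always true. Hence, the condition on $u'$ says that no $y'\notin D_d$ satisfies $\pi(x,u',y')$. So, the role is responsible if and only if $x\in D_{d+1}$. Similarly, a role that commands $S'$ is responsible if and only if $y\in D_{d+1}$. Since $D_d\subseteq D_{d+1}$, this proves equation~\eqref{gap equation} for $d+1$.

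If $D_d=\{0,1\}^\ell$, then $G_d=\varnothing$ by equation~\eqref{gap equation}. If $x\notin D_d$, then $(x,0,x,0)\in G_d$.
\end{proof}

\begin{theorem}\label{depth theorem}
Consider a scheme with $n$ moves.
\begin{enumerate}
\item If it has no fork, then its depth is $\delta=h_1+\dots+h_m\le n(n+1)/2$, and it has a mechanism whose gap closes at order $\delta$.
\item If it has a fork, then, for each $\ell\ge 1$, it has a mechanism of size $O(\ell)$ whose gap closes at order $2^\ell$. In particular, its depth is infinite. The constant in $O(\ell)$ depends only on the scheme.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Lemma~\ref{upper lemma}, Lemma~\ref{lower lemma}, and the inequalities $1\le h_j\le n-|Q_j|\le n-j+1$.

For item 2, read strings as binary numbers and let $\pi$ be $(\bu=0)\vee(\by<\bx)$. Comparing one bit at a time gives a formula of size $O(\ell)$. By induction, $D_d=\{x\mid x<d\}$ for each $d\le 2^\ell$. It remains to apply Lemma~\ref{simulation lemma}.
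\end{proof}

The formula is simpler when only single agents are blamed. Call a scheme {\em individual} if each role has the form $(P,\{i\})$ with $P\subseteq\{1,\dots,i-1\}$ and no two roles set the same move. All schemes in Table~\ref{examples table} are individual.

\begin{corollary}\label{individual corollary}
In an individual scheme, the cores of the critical sets are the sets $\core(F_r)$. The depth is finite if and only if these sets form a chain $Q_1\subsetneq\dots\subsetneq Q_m$. In this case, it is
$$\sum_{j=1}^m\max\big\{\,|F_r\setminus Q_j| \;\big|\; \core(F_r)=Q_j\,\big\}.$$
The depth of an individual scheme can be computed in polynomial time.
\end{corollary}
\begin{proof}
Role $(P,\{i\})$ can command $S$ only if $i=\max S$. Thus, at most one role commands any given set, and a step deletes just the largest move. Hence, $h(S)=|S\setminus\core(S)|$ and cores can be found in polynomial time. Each set $F_r$ is commanded only by $r$, so it is critical. Conversely, a critical set commanded by $r$ is contained in $F_r$ and has the same core. Now apply Theorem~\ref{depth theorem}.
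\end{proof}

\section{Second Result}

This section classifies the sets $\GF(\mathcal{S})$; see Theorem~\ref{complexity theorem}. Scheme $\mathcal{S}$ is fixed and the input is a mechanism over it. If $\mathcal{S}$ has no fork, we use the notation of Definition~\ref{delta definition} and define class $\mathcal{C}(\mathcal{S})$ by the following table.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $N$ is commanded & $N$ is uncommanded\\
\midrule
$Q_1=\varnothing$ & $\Sigma_{2m-1}$ & $\Sigma_{2m}$\\
$Q_1\ne\varnothing$ & $\Pi_{2m}$ & $\Pi_{2m+1}$\\
\bottomrule
\end{tabular}
\end{center}

We rely on two classical facts. First, the truth of closed prenex quantified Boolean formulae with $k\ge 1$ alternating blocks is $\Sigma_k$-complete if the first block is existential and $\Pi_k$-complete if it is universal \citep{s76,w76}. Second, EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space \citep{cks81}.

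\begin{lemma}\label{membership lemma}
If $\mathcal{S}$ has no fork, then $\GF(\mathcal{S})$ belongs to $\mathcal{C}(\mathcal{S})$.
\end{lemma}
\begin{proof}
First, $G_\infty=\varnothing$ if and only if $V_1$ contains all profiles. Indeed, $G_\infty=K_2\setminus V_1$ by Lemma~\ref{upper lemma}, which gives one direction. For the other, let $\bs\notin V_1$. By equation~\eqref{V definition}, there is a profile $\bt\in[\bs]_{S_1}\cap K_2$. It agrees with $\bs$ on $Q_1$, so $\bt\notin V_1$. Hence, $\bt\in G_\infty$.

By equation~\eqref{V definition}, $\bs\in V_j$ if and only if, for one of the constantly many critical sets $S$ with core $Q_j$,
$$\exists\,\bt\in[\bs]_{Q_j}\ \forall\,\bt'\in[\bt]_S\ \big(\bt'\notin G_0\ \vee\ \bt'\in V_{j+1}\cup\dots\cup V_m\big).$$
Thus, membership in $V_m$ is in $\Sigma_2$, and each decrease of $j$ adds two quantifier blocks. So, membership in $V_1$ is in $\Sigma_{2m}$. If $N$ is commanded, then $N$ is critical and its core is $Q_m$. In this case, $\bs\in V_m$ if and only if some profile in $[\bs]_{Q_m}$ satisfies $\gamma$. This condition is in $\Sigma_1$, so membership in $V_1$ is in $\Sigma_{2m-1}$.

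If $Q_1=\varnothing$, then $V_1$ contains all profiles or none, and it is enough to test one profile. Otherwise, we add one outer universal block.
\end{proof}

\begin{lemma}\label{hardness lemma}
If $\mathcal{S}$ has no fork, then $\GF(\mathcal{S})$ is $\mathcal{C}(\mathcal{S})$-hard.
\end{lemma}
\begin{proof}
Consider a closed formula
$$\Phi=\forall\by_1\exists\bx_1\forall\by_2\dots\exists\bx_m\forall\by_{m+1}\,\varphi,$$
where $\varphi$ has no quantifiers, block $\by_1$ is empty if $Q_1=\varnothing$, and block $\by_{m+1}$ is empty if $N$ is commanded. The truth of such formulae is $\mathcal{C}(\mathcal{S})$-complete. For $j\le m$, let $\Phi_j$ be the subformula that starts with $\exists\bx_j$, and let $\Phi_{m+1}=\varphi$.

We turn the variables into registers. For $j\le m$, block $\by_j$ has support $Q_j$. Block $\by_{m+1}$ has support $N$. For $j<m$, block $\bx_j$ has support $Q_{j+1}$ and a new block $\bu_j$ of the same length has support $S_j$. Block $\bx_m$ has support $S_m$ and is also denoted by $\bu_m$. Consider mechanism $M(\psi)$, where
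$$\psi=\varphi\vee\bigvee_{j<m}(\bu_j\ne\bx_j).$$
Informally, $\bu_j$ is a role's choice and $\bx_j$ is a copy of it that better informed roles can see. The constraint can be violated only if all copies are faithful.

All supports other than $S_1,\dots,S_m$ are uncommanded. Hence, a role that controls any register commands some set $S_j$. By Lemma~\ref{visibility lemma}, for such a role,
\begin{enumerate}
\item[(a)] blocks $\by_1,\bx_1,\dots,\bx_{j-1},\by_j$, which contain all free variables of $\Phi_j$, are visible,
\item[(b)] blocks $\by_i$ and $\bu_i$ for $i>j$ and blocks $\bx_i$ for $j\le i<m$ are hidden.
\end{enumerate}
The index $j$ is determined by the equality $\core(F_r)=Q_j$, so the role controls exactly block $\bu_j$.

Suppose that $\Phi$ is true. We show by backward induction on $j$ that no state satisfying $\Phi_j$ belongs to $G_{m+1-j}$. For $j=m+1$, this holds because $\varphi$ implies $\psi$. Let $j\le m$ and let state $z$ satisfy $\Phi_j$. A role that commands $S_j$ can deviate by setting $\bu_j$ to a witness for the quantifier $\exists\bx_j$. An answer with $\bx_j\ne\bu_j$ satisfies $\psi$. By (a), an answer with $\bx_j=\bu_j$ satisfies $\Phi_{j+1}$. Thus, no answer belongs to $G_{m-j}$, and $z\notin G_{m+1-j}$ by Lemma~\ref{register lemma}. All states satisfy $\Phi_1$, so $G_m=\varnothing$.

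Suppose that $\Phi$ is false. Let $X\subseteq G_0$ be the set of states in which $\bu_j=\bx_j$ for each $j$ and all of $\Phi_1,\dots,\Phi_{m+1}$ are false. If $j\le m$ and $\Phi_j$ is false, then, for any value of $\bx_j$, the later blocks of $\Phi$ can be chosen one after another so that $\Phi_{j+1},\dots,\Phi_{m+1}$ are false. Since some value of $\by_1$ falsifies $\Phi_1$, set $X$ is nonempty.

Now let a role that commands $S_j$ deviate from a state in $X$. Set $\bx_j$ to the new value of $\bu_j$, choose the later blocks as just described, and set $\bu_i=\bx_i$ for $i>j$. By (b), the resulting state is an answer, and it belongs to $X$. Hence, $X$ is stable by Lemma~\ref{register lemma}. Therefore, $G_\infty\ne\varnothing$ by Lemma~\ref{stable lemma}.
\end{proof}

\begin{lemma}\label{exptime lemma}
If $\mathcal{S}$ has a fork, then $\GF(\mathcal{S})$ is EXPTIME-complete.
\end{lemma}
\begin{proof}
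The sequence $G_0\supseteq G_1\supseteq\dots$ stabilises after at most as many rounds as there are profiles, and each round can be computed by exhaustive search. Thus, the problem is in EXPTIME.

For hardness, fix an alternating Turing machine that works in polynomial space. We may assume that each configuration is accepting, rejecting, existential, or universal, and that each configuration of the last two kinds has two successors, possibly equal. Given an input, encode the configurations cell by cell as strings of polynomial length $\ell$. Let $c$ be the initial configuration. Define the premises of rule $u$ for a string $x$ as follows.
\begin{enumerate}
\item If $u=0$, then all strings are premises.
\item If $u\in\{1,2\}$, then an accepting configuration has no premises, an existential one has its $u$-th successor as the only premise, and a universal one has both successors as premises. For any other $x$, all strings are premises.
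\item If $u=3$, then $c$ is the only premise.
\end{enumerate}
The kind of a configuration and the successor relations are expressed by local conditions on cells. Hence, a formula $\pi$ for this rule system can be written in polynomial time.

If the machine accepts, then $c\in D_d$ for some $d$, by induction on an accepting computation tree. By rule 3, $D_{d+1}=\{0,1\}^\ell$. Conversely, suppose that all strings are derivable and let $d$ be the least number such that $c\in D_{d+1}$. No rule with $c$ among its premises contributes to $D_1,\dots,D_{d+1}$. The remaining rules are the clauses that define acceptance. Thus, the machine accepts from each element of $D_{d+1}$, including $c$. By Lemma~\ref{simulation lemma}, acceptance reduces to $\GF(\mathcal{S})$.
\end{proof}

\begin{theorem}\label{complexity theorem}
For each scheme $\mathcal{S}$, set $\GF(\mathcal{S})$ is EXPTIME-complete if $\mathcal{S}$ has a fork and $\mathcal{C}(\mathcal{S})$-complete otherwise.
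\end{theorem}
\begin{proof}
Combine Lemma~\ref{membership lemma}, Lemma~\ref{hardness lemma}, and Lemma~\ref{exptime lemma}.
\end{proof}

\section{Agents Who Act More Than Once}

An agent who acts several times may have a preventive strategy without having a single preventive action. To cover this case, suppose that the roles of a scheme are partitioned into {\em agents}. An agent is a sequence of roles $r_1,\dots,r_k$, her {\em stages}, such that $F_{r_i}\subseteq P_{r_{i+1}}$ for each $i<k$. This condition is perfect recall: she remembers what she saw and what she did.

A {\em strategy from stage $j$} prescribes, for each stage $i\ge j$, the moves in $C_{r_i}$ as a function of the moves in $P_{r_i}$. The agent is responsible for $X$ under $\bs\in X$ if, for some $j$, she has a strategy from stage $j$ that no profile in $X\cap[\bs]_{P_{r_j}}$ follows. Let $\widehat\Gamma$ and $\widehat G_d$ be defined like $\Gamma$ and $G_d$, but with this notion of responsibility. The appendix proves the following.

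\begin{theorem}\label{recall theorem}
If each agent has perfect recall and at most $q$ stages, then $G_{qd}\subseteq\widehat G_d\subseteq G_d$ for each $d$.
\end{theorem}

Thus, both sequences have the same permanent gap, and Theorem~\ref{complexity theorem} holds unchanged. By Theorem~\ref{depth theorem}, the worst-case number of orders lies between $\delta/q$ and $\delta$ if there is no fork. If there is a fork, then some mechanisms of size $O(\ell)$ need at least $2^\ell/q$ orders.

\section{Conclusion}

For schemes in which observation and control do not depend on the play, the regress of responsibility is bounded exactly when there is no fork. In that case, the chain of cores gives both the exact number of orders and the exact complexity of deciding if the gap closes. Hence, a designer can tell how far an inquiry into blame may have to go before knowing which outcomes will be considered harmful. With a fork, such an inquiry can take exponentially many orders, and deciding if it always finds a responsible party is EXPTIME-complete. For agents who act several times, we have determined the depth only up to the number of stages, and its exact value remains open.

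\begin{thebibliography}{99}

\bibitem[Baier et~al.(2021)]{bfm21}
Baier, C.; Funke, F.; and Majumdar, R. 2021. A game-theoretic account of responsibility allocation. In {\em Proceedings of IJCAI-21}.

\bibitem[Balabanov and Jiang(2012)]{bj12}
Balabanov, V.; and Jiang, J.-H.~R. 2012. Unified QBF certification and its applications. {\em Formal Methods in System Design}, 41(1): 45--65.

\bibitem[Beeri et~al.(1983)]{bfmy83}
Beeri, C.; Fagin, R.; Maier, D.; and Yannakakis, M. 1983. On the desirability of acyclic database schemes. {\em Journal of the ACM}, 30(3): 479--513.

\bibitem[Chandra et~al.(1981)]{cks81}
Chandra, A.~K.; Kozen, D.~C.; and Stockmeyer, L.~J. 1981. Alternation. {\em Journal of the ACM}, 28(1): 114--133.

\bibitem[Fagin et~al.(1995)]{fhmv95}
Fagin, R.; Halpern, J.~Y.; Moses, Y.; and Vardi, M.~Y. 1995. {\em Reasoning About Knowledge}. MIT Press.

\bibitem[Finkbeiner and Schewe(2005)]{fs05}
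Finkbeiner, B.; and Schewe, S. 2005. Uniform distributed synthesis. In {\em Proceedings of LICS 2005}, 321--330.

\bibitem[Frankfurt(1969)]{f69}
Frankfurt, H.~G. 1969. Alternate possibilities and moral responsibility. {\em The Journal of Philosophy}, 66(23): 829--839.

\bibitem[Guigues and Duquenne(1986)]{gd86}
Guigues, J.-L.; and Duquenne, V. 1986. Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires. {\em Math\'ematiques et Sciences Humaines}, 95: 5--18.

\bibitem[Halpern(2016)]{h16}
Halpern, J.~Y. 2016. {\em Actual Causality}. MIT Press.

\bibitem[Jiang and Naumov(2025)]{jn25}
Jiang, J.; and Naumov, P. 2025. Responsibility gap and diffusion in sequential decision-making mechanisms. arXiv:2507.02582.

\bibitem[Jiang and Naumov(2026)]{jn26}
Jiang, J.; and Naumov, P. 2026. Higher-order responsibility. In {\em Proceedings of AAAI-26}. arXiv:2506.01003.

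\bibitem[Matthias(2004)]{m04}
Matthias, A. 2004. The responsibility gap: Ascribing responsibility for the actions of learning automata. {\em Ethics and Information Technology}, 6(3): 175--183.

\bibitem[Mohsen and Naumov(2026)]{mn26}
Mohsen, S.; and Naumov, P. 2026. Peer oversight in collective decision making. arXiv:2608.28754.

\bibitem[Mu et~al.(2026)]{mno26}
Mu, C.; Najib, M.; and Oren, N. 2026. Arguing about responsibility: Defeasible responsibility attribution in probabilistic multiagent systems with imperfect information. arXiv:2612.37674.

\bibitem[Naumov and Tao(2020)]{nt20}
Naumov, P.; and Tao, J. 2020. An epistemic logic of blameworthiness. {\em Artificial Intelligence}, 283: 103269.

\bibitem[Naumov and Tao(2025)]{nt25}
Naumov, P.; and Tao, J. 2025. Responsibility gap in collective decision making. arXiv:2505.06312.

\bibitem[Rivest(1987)]{r87}
Rivest, R.~L. 1987. Learning decision lists. {\em Machine Learning}, 2(3): 229--246.

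\bibitem[Shi(2024)]{s24}
Shi, Q. 2024. Responsibility in extensive form games. In {\em Proceedings of AAAI-24}. arXiv:2312.07637.

\bibitem[Stockmeyer(1976)]{s76}
Stockmeyer, L.~J. 1976. The polynomial-time hierarchy. {\em Theoretical Computer Science}, 3(1): 1--22.

\bibitem[Wrathall(1976)]{w76}
Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. {\em Theoretical Computer Science}, 3(1): 23--33.

\bibitem[Yazdanpanah et~al.(2019)]{y19}
Yazdanpanah, V.; Dastani, M.; Jamroga, W.; Alechina, N.; and Logan, B. 2019. Strategic responsibility under imperfect information. In {\em Proceedings of AAMAS 2019}, 592--600.

\end{thebibliography}

\clearpage
\begin{center}
{\LARGE\sc Technical Appendix}
\end{center}

\noindent{\bf Theorem~\ref{code theorem}} {\em
No duty of any code applies to a profile in $G_\infty$. There is a code that has an applicable duty for each profile in $G_0\setminus G_\infty$.}

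\begin{proof}
Let $(r_1,\bt_1),\dots,(r_k,\bt_k)$ be a code. We show by induction on $e$ that its $e$-th duty applies to no profile in $G_e$. Consider a profile in $[\bt_e]_{F_{r_e}}$. If an earlier duty applies to it, then it is outside $G_{e-1}$ by the induction hypothesis. Otherwise, its first applicable duty is performed, so it satisfies $\gamma$. Thus, $[\bt_e]_{F_{r_e}}$ misses $G_{e-1}$. Hence, $r_e$ is responsible for $G_{e-1}$ under each profile in $G_{e-1}\cap[\bt_e]_{P_{r_e}}$. This completes the induction and proves the first statement.

For the second statement, let the {\em rank} of a duty $(r,\bt)$ be the least $d$, if there is one, such that $[\bt]_{F_r}$ misses $G_d$. List all duties that have a rank in nondecreasing order of rank. By Definition~\ref{responsibility definition}, each profile in $G_e\setminus G_{e+1}$ has an applicable duty of rank at most $e$. It remains to check that the list is a code. Suppose that the first duty applicable to $\bs$ has rank $d$ and is performed. Then, $\bs\notin G_d$. If $\bs$ violated $\gamma$, then it would belong to $G_e\setminus G_{e+1}$ for some $e<d$, and an earlier duty would apply to it. Therefore, $\bs$ satisfies $\gamma$.
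\end{proof}

\noindent{\bf Theorem~\ref{recall theorem}} {\em
If each agent has perfect recall and at most $q$ stages, then $G_{qd}\subseteq\widehat G_d\subseteq G_d$ for each $d$.}

\begin{proof}
By induction on $d$ and the monotonicity of $\Gamma$, it suffices to show that
$$\Gamma^q(X)\subseteq\widehat\Gamma(X)\subseteq\Gamma(X)$$
for each set $X$ of profiles. If a role is responsible for $X$, then so is its agent: she takes the role's alternative action at that stage and acts arbitrarily afterwards. This proves the second inclusion.

For the first, suppose that agent $r_1,\dots,r_k$ is responsible for $X$ under $\bs$ because of a strategy from stage $j$. For $j-1\le i\le k$, let $Y_i$ be the set of profiles in $[\bs]_{P_{r_j}}$ that follow the strategy at stages $j,\dots,i$. We show by backward induction on $i$ that $Y_i$ misses $\Gamma^{k-i}(X)$. For $i=k$, this is our assumption.

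Let the statement hold for some $i\ge j$ and let $\bt\in Y_{i-1}$. Obtain $\bt'\in[\bt]_{P_{r_i}}$ from $\bt$ by resetting the moves in $C_{r_i}$ as the strategy prescribes. By perfect recall, membership in $Y_{i-1}$ depends only on the moves in $P_{r_i}$. Hence, $[\bt']_{F_{r_i}}\subseteq Y_i$, and this set misses $\Gamma^{k-i}(X)$. Thus, $\bt\notin\Gamma^{k-i+1}(X)$ by Definition~\ref{responsibility definition}, which completes the induction.

Finally, $\bs\in Y_{j-1}$ and $k-j+1\le q$. Therefore, $\bs\notin\Gamma^q(X)$.
\end{proof}

\end{document}
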